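# Metric Feedback: Error Thresholds for Absolute-Curvature Trust Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MATRO method of Hu, Xie, Yuan, and Zhang shapes its trust region by the absolute value of a fitted Hessian and then fits the next Hessian on that region. The error of each fit is therefore measured in a metric built from earlier errors. This paper asks how large a relative error $\theta$ this loop tolerates. Suppose that the true Hessian has at most $\nu$ negative eigenvalues, let $\kappa_{\max}$ be the cap on the metric, and put $N=\min\{\nu,\log\kappa_{\max}\}$. If $\theta\le c/\log(2+N)$, the metric settles within a constant factor of the ideal one, from a spherical start and in every dimension. This order is optimal for every choice of damping. Without damping, the worst recurring induced condition number jumps from at most $4$ to at least $\exp(N^{1/3})$ as $\theta$ crosses this order. With damping, conditioning can be lost at errors of order $(\log N)^{-1/2}$. Taking the absolute value in induced coordinates removes the dependence on $N$: the modified loop tolerates every $\theta<1/2$, as in dimension one.

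## 1 Introduction

A model-based derivative-free method learns curvature from function values sampled in its trust region. The accuracy of that curvature depends on the region. Errors in the values have a small effect on second differences along a long axis and a large effect along a short one. If the method also chooses its region from the fitted curvature, then estimation and metric selection form a feedback loop.

MATRO [1] is such a method. It uses the ellipsoid $s^\top M_ks\le\Delta_k^2$, fits a Hessian $H_k$, and moves $M_k$ along a geodesic toward the volume-normalized matrix $|H_k|$. Two calculations in [1] support this rule. An exact indefinite Hessian is perfectly scaled by its absolute value. A positive definite Hessian is well scaled by a fit whose Euclidean error is well below its smallest eigenvalue. Both calculations concern a single fit. We ask whether the loop finds a good metric, and keeps it, when each fit is accurate only in the coordinates in which it was computed.

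One dimension shows what can be hoped for. Let the true curvature be $h>0$, and choose the sampling interval from the current estimate $p_k$. The error of the next fit is then proportional to $p_k$, and the loop is
$$
p_{k+1}=|h+e_kp_k|,\qquad |e_k|\le\theta<1. \tag{1.1}
$$
Hence $\limsup p_k\le h/(1-\theta)$, even if the first error is far larger than $h$. The choice $e_k=\theta$ attains this limit. Every late fit has the correct sign if $\theta<1/2$, whereas wrong signs can recur forever if $\theta>1/2$.

For matrices, the answer depends on the inertia and on the coordinates in which the absolute value is taken. Write
$$
N=\min\{\nu,\log\kappa_{\max}\},\qquad \ell=\log(2+N), \tag{1.2}
$$
where $\nu$ bounds the number of negative eigenvalues. Table 1 lists the resulting tolerances.

**Table 1.** Largest relative error under which a property eventually holds.

| Absolute value taken in | Property | Tolerance |
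|---|---|---|
| original coordinates, any damping | metric close to the ideal one | $\Theta(1/\ell)$ |
| original coordinates, no damping | induced condition number at most $4$ | $\Theta(1/\ell)$ |
| original coordinates, fixed damping | induced condition number at most $4$ | $\Omega(1/\ell)$ and $O(1/\sqrt\ell)$ |
| induced coordinates | bounded induced condition number, correct inertia | $1/2$ |

Section 2 formulates the loop. Section 3 proves convergence for the rule of [1], including its floor, cap, and damping. In particular, the cap alone guarantees a tolerance of order $1/\log\log\kappa_{\max}$, independent of the dimension. Section 4 constructs error sequences that defeat the rule, and Section 5 analyzes the modified rule.

### 1.1 Related work

The closest results are Corollary 3.6 and Proposition 3.7 of [1], the two single-fit calculations described above. Chen and Xie [2] combine ellipsoidal regions with random subspaces. Absolute values of exactly known matrices are used as trust-region norms by Gould and Nocedal [3] and as preconditioners by Vecharynski and Knyazev [4]. Choosing a difference interval from estimated curvature, as in (1.1), is classical [5, 6].

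Perturbations bounded by a multiple of $|H|$ were studied by Veselić and Slapničar [7], who obtained dimension-free relative bounds for eigenvalues. The matrix $|H|$ itself is more sensitive. Kato [8] showed that the absolute value is not operator Lipschitz, and quantitative estimates appear in [9, 10]. These are closely tied to the logarithmic norm of triangular truncation [11]. Proposition 3.2 adapts that technique to relative errors and to a bound on the inertia.

Likewise, Theorem 4.4 is a quantitative finite-dimensional relative of the failure of form-domain stability studied by McIntosh [12] and by Grubišić, Kostrykin, Makarov, and Veselić [13]. Our examples are assembled from two classical objects, the Hilbert matrix and the triangular factors of a Toeplitz symbol with a jump [14].

This literature treats one perturbation of a fixed operator. To our knowledge, the recursion in which each absolute value determines the next admissible perturbation has not been analyzed.

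### 1.2 Notation

Matrices are real, $\|\cdot\|$ is the spectral norm, and $|A|=(A^2)^{1/2}$ for symmetric $A$. For $P\succ0$ and nonsingular symmetric $H$, set
$$
\|A\|_P=\|P^{-1/2}AP^{-1/2}\|,\qquad
\beta_P(H)=\|H^{-1}\|_{P^{-1}},\qquad
\kappa_P(H)=\|H\|_P\,\beta_P(H).
$$
Thus $\|A\|_P\le t$ means $\pm A\preceq tP$, and $\kappa_P(H)$ is the condition number of the induced Hessian. If $P=FF^\top$, then $\beta_P(H)=\|F^\top H^{-1}F\|$.

The Thompson distance and the weighted geometric mean are
$$
d(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|,\qquad
P\#_\omega Q=P^{1/2}(P^{-1/2}QP^{-1/2})^\omega P^{1/2},
$$
where $0\le\omega\le1$. The inequality $d(P,Q)\le r$ means $e^{-r}P\preceq Q\preceq e^rP$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 2 Metric Feedback Framework

We fix the true Hessian $H$ and isolate the metric update from the rest of the trust-region method. The only addition to the update in [1] is a scalar that records the curvature scale removed by volume normalization.

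### 2.1 Geometric means

The geometric mean is monotone in both arguments and commutes with congruences and inversion. It also satisfies
$$
(aP)\#_\omega(bQ)=a^{1-\omega}b^\omega(P\#_\omega Q),\qquad
P\#_\omega Q\preceq(1-\omega)P+\omega Q;
$$
see [15]. Directly from the definition, $d(P\#_\omega Q,P\#_{\omega'}Q)=|\omega-\omega'|\,d(P,Q)$.

**Lemma 2.1 (Convexity along geodesics).** *For positive definite $P,Q,P',Q'$ and symmetric $A$,*
$$
d(P\#_\omega Q,\,P'\#_\omega Q')\le(1-\omega)d(P,P')+\omega d(Q,Q'), \tag{2.1}
$$
$$
\|A\|_{P\#_\omega Q}\le\|A\|_P^{1-\omega}\|A\|_Q^{\omega}. \tag{2.2}
$$
*The analogue of (2.2) holds for $\beta$.*

*Proof.* Monotonicity and homogeneity give (2.1). For invertible $A$, put $a=\|A\|_P$ and $b=\|A\|_Q$. Then $AP^{-1}A\preceq a^2P$ and $AQ^{-1}A\preceq b^2Q$. Taking means gives
$$
A(P\#_\omega Q)^{-1}A\preceq (a^{1-\omega}b^\omega)^2\,P\#_\omega Q,
$$
which is (2.2). Singular $A$ follow by continuity. The last claim is (2.2) for $H^{-1},P^{-1},Q^{-1}$. ∎

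### 2.2 The recursion and the error contract

Fix a floor $\sigma>0$, a cap $\kappa_{\max}>1$, and a damping length $\delta_M\in(0,\infty]$. For symmetric $A$, let
$$
\tau(A)=\max\{\sigma,\|A\|/\kappa_{\max}\},
$$
and obtain $\mathcal A(A)$ by replacing each eigenvalue $\lambda$ of $A$ with $\max\{|\lambda|,\tau(A)\}$.

**Algorithm 1 (Metric recursion).** Start from $P_0=\alpha_0I$ with $\alpha_0\ge\sigma$. For $k=0,1,\ldots$:

1. Set $\alpha_k=\det(P_k)^{1/n}$ and $M_k=P_k/\alpha_k$.
2. Receive a symmetric fit $H_k$, and set $S_k=\mathcal A(H_k)/\det(\mathcal A(H_k))^{1/n}$.
3. Set $\omega_k=\min\{1,\delta_M/d(M_k,S_k)\}$ and $P_{k+1}=P_k\#_{\omega_k}\mathcal A(H_k)$.

By homogeneity, $M_{k+1}=M_k\#_{\omega_k}S_k$. This is exactly the update (S1)–(S3) of [1], and $\delta_M=\infty$ is its undamped version. Every $S_k$ is within distance $\log\kappa_{\max}$ of $I$. By (2.1), so is every $M_k$. Therefore
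$$
\omega_k\ge\underline\omega:=\min\{1,\delta_M/(2\log\kappa_{\max})\}.
$$

**Assumption 2.2 (Error contract).** For all $k$,
$$
\|H_k-H\|_{P_k}\le\theta. \tag{2.3}
$$

A run satisfying (2.3) is called *admissible*. The contract says that the Hessian error in the induced variables $y=M_k^{1/2}s$ is at most $\theta\alpha_k$.

For example, suppose that the values of a quadratic are known to within $\epsilon_f$. Interpolate them on a $\Lambda$-poised set of $q_n=(n+1)(n+2)/2$ points in the metric ball. The error polynomial is bounded there by $q_n\Lambda\epsilon_f$, so second differences bound its induced Hessian by $4q_n\Lambda\epsilon_f/\Delta_k^2$. Thus (2.3) holds whenever
$$
\Delta_k^2\ge4q_n\Lambda\epsilon_f/(\theta\alpha_k),
$$
a condition that the method can check. Conversely, any error allowed by (2.3) is produced by value errors of size at most $\theta\alpha_k\Delta_k^2/2$.

**Lemma 2.3 (Inertia of admissible fits).** *If $\theta\beta_{P_k}(H)<1$, every fit satisfying (2.3) has the inertia of $H$. If $\theta\beta_{P_k}(H)>1$, some such fit has a different inertia.*

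*Proof.* The eigenvalue of $P_k^{-1/2}HP_k^{-1/2}$ nearest to zero has modulus $1/\beta_{P_k}(H)$. The first claim follows from Weyl's inequality. For the second, shift that eigenvalue across zero by $\theta$. ∎

**Definition 2.4 (Error thresholds).** Let $\mathcal H$ consist of the symmetric matrices, of any order, that have at most $\nu$ negative eigenvalues and satisfy $\mathcal A(H)=|H|$. The *alignment threshold* $\theta_{\rm al}$ is the supremum of those $\theta\le1/2$ for which every admissible run with $H\in\mathcal H$ satisfies $d(P_k,|H|)\le\log2$ for all large $k$. The *conditioning threshold* $\theta_{\rm cond}$ is defined in the same way, with the conclusion $\kappa_{M_k}(H)\le4$.

If $d(P_k,|H|)\le\log2$, then $\|H\|_{P_k}\le2$ and $\beta_{P_k}(H)\le2$. Hence $\theta_{\rm al}\le\theta_{\rm cond}$.

## 3 Convergence under the Error Contract

Early fits need not be relatively accurate, since their errors may exceed many eigenvalues of $H$. We therefore compare the regularized matrices
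$$
R_s(A)=(A^2+s^2I)^{1/2},
$$
and show that the loop lowers the level $s$ geometrically.

### 3.1 Relative perturbation of the absolute value

Let $\|\Psi\|_{\rm m}$ be the norm of entrywise multiplication by $\Psi$, acting on matrices with the spectral norm. This norm is submultiplicative under entrywise products. The multiplier $(x_iy_j)$ has norm $\max|x_i|\max|y_j|$. An indicator $\mathbf 1[f(i)=g(j)]$ has norm at most one, because it selects disjoint blocks.

We also use the triangular truncation bound [11]: if the row labels, or the column labels, take at most $p$ values, then
$$
\|\mathbf 1[b_i>b_j]\|_{\rm m}\le\lceil\log_2(2p+1)\rceil. \tag{3.1}
$$
To see this, relabel rows and columns monotonically by $0,\ldots,2p$, and split the indicator according to the first binary digit at which the labels differ.

**Lemma 3.1 (A multiplier bound).** *Let $s>0$ and $r_i=(\lambda_i^2+s^2)^{1/2}\le4\kappa_{\max}s$. Suppose that at most $\nu$ of the real numbers $\lambda_i$ are below $-s$. Then $\Psi_{ij}=(\lambda_i+\lambda_j)/(r_i+r_j)$ satisfies $\|\Psi\|_{\rm m}\le C\ell$.*

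*Proof.* Write $r_i=s2^{b_i}\phi_i$ with integers $b_i\ge0$ and $1\le\phi_i<2$. Put $K_{ij}=r_i/(r_i+r_j)$. On the entries with $b_j-b_i=p\ge0$,
$$
K_{ij}=\int_0^\infty 2^{-p}\phi_i\,e^{-z2^{-p}\phi_i}\,e^{-z\phi_j}\,dz,
$$
so this part of $K$ has multiplier norm at most $2^{1-p}$. For $b_i>b_j$, use $K_{ij}=1-K_{ji}$. Summing over $p$ gives
$$
\|K-\mathbf 1[b_i>b_j]\|_{\rm m}\le6.
$$

Let $u_i=\lambda_i/r_i$ and $w_i=1-u_i\in[0,2]$. Since $\Psi_{ij}=u_j+(u_i-u_j)K_{ij}$,
$$
\|\Psi\|_{\rm m}\le13+\|w_i\mathbf 1[b_i>b_j]\|_{\rm m}+\|w_j\mathbf 1[b_i>b_j]\|_{\rm m}. \tag{3.2}
$$
There are at most $3+\log_2\kappa_{\max}$ labels, so (3.1) bounds the right side by $C\log(2+\log\kappa_{\max})$.

For the bound in terms of $\nu$, note that $\lambda_i\ge-s$ implies $w_i\le3s/r_i\le3\cdot2^{-b_i}$. In the middle term of (3.2), such rows with a common label $b$ form a rank-one multiplier of norm at most $3\cdot2^{-b}$. Together they contribute at most $6$. The remaining rows number at most $\nu$ and contribute at most $C\log(2+\nu)$, by (3.1). The last term is treated in the same way by columns. ∎

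**Proposition 3.2 (Relative perturbation bound).** *There is $c_0>0$ with the following property. Let $H$ have at most $\nu$ negative eigenvalues, and let $s>0$ satisfy $s\ge\|H\|/\kappa_{\max}$. If $\eta:=\|E\|_{R_s(H)}\le c_0/\ell$, then $\eta\le1/20$ and*
$$
d\bigl(R_s(H+E),R_s(H)\bigr)\le\log1.1.
$$

*Proof.* Since $\ell\ge\log2$, the bound on $\eta$ holds for small $c_0$. For $0\le z\le1$, put $H(z)=H+zE$ and $R(z)=R_s(H(z))$. We have
$$
H(z)\succeq H-\eta|H|-\eta sI,
$$
so at most $\nu$ eigenvalues of $H(z)$ are below $-s$. Also $\|R(z)\|\le(1+\eta)(\|H\|+s)\le4\kappa_{\max}s$. Thus Lemma 3.1 applies to the spectrum of $H(z)$.

Differentiating $R(z)^2=H(z)^2+s^2I$ gives $\dot R_{ij}=\Psi_{ij}E_{ij}$ in an eigenbasis of $H(z)$. Entrywise multiplication commutes with diagonal scaling. Hence, with $\varphi(z)=d(R(z),R(0))$,
$$
\|\dot R\|_{R(z)}\le C\ell\,\|E\|_{R(z)}\le Cc_0e^{\varphi(z)}.
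$$
The left side bounds the derivative of $\log v^\top R(z)v$ in modulus for every $v\ne0$. Therefore $\varphi(z)\le Cc_0\int_0^ze^{\varphi}$. If $1.1\,Cc_0<\log1.1$, then $\varphi$ cannot reach $\log1.1$ on $[0,1]$. ∎

### 3.2 Convergence from a spherical start

**Theorem 3.3 (Convergence below the threshold).** *Let $H$ be any symmetric matrix with at most $\nu$ negative eigenvalues, and let $\theta\le c_0/(9\ell)$. Every admissible run satisfies*
$$
\tfrac12\mathcal A(H)\preceq P_k\preceq2\mathcal A(H)
\qquad\text{for all }\ k\ge\frac{C}{\underline\omega}\log\Bigl(2+\frac{\alpha_0+\|H\|}{\sigma}\Bigr).
$$
*If $H\in\mathcal H$, then for these $k$ we have $\kappa_{M_k}(H)\le4$, and $H_k$ has the inertia of $H$.*

*Proof.* Put $\tau=\tau(H)$ and
$$
t_0=\max\{\alpha_0,8\tau\},\qquad t_{k+1}=\max\{(1-\tfrac34\omega_k)t_k,\,8\tau\}.
$$
We first prove by induction that
$$
P_k\preceq2|H|+t_kI. \tag{3.3}
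$$
This holds for $k=0$. Assume it for $k$, and set $s=t_k/8\ge\tau$. Then $P_k\preceq2|H|+8sI\preceq9R_s(H)$, so $\|H_k-H\|_{R_s(H)}\le9\theta$ and Proposition 3.2 applies. Moreover,
$$
|\tau(H_k)-\tau|\le\frac{\|H_k-H\|}{\kappa_{\max}}
\le\frac{\|H\|+s}{20\kappa_{\max}}\le\frac s{10}. \tag{3.4}
$$
Consequently,
$$
\mathcal A(H_k)\preceq1.1R_s(H_k)\preceq1.21R_s(H)\preceq2|H|+\tfrac14t_kI. \tag{3.5}
$$
Bounding the geometric mean by the arithmetic mean gives (3.3) for $k+1$.

After $O(\underline\omega^{-1}\log(2+\alpha_0/\sigma))$ steps, $t_k=8\tau$ and $s=\tau$ permanently. Then (3.4) and Proposition 3.2 also give
$$
\mathcal A(H_k)\succeq\frac{0.9}{\sqrt2}R_\tau(H_k)\succeq\frac{0.9}{1.1\sqrt2}R_\tau(H).
$$
Combining this with (3.5) and $\mathcal A(H)\preceq R_\tau(H)\preceq\sqrt2\mathcal A(H)$ yields $d(\mathcal A(H_k),\mathcal A(H))\le\log1.8$. By (2.1), the distances $d_k=d(P_k,\mathcal A(H))$ satisfy
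$$
d_{k+1}\le(1-\omega_k)d_k+\omega_k\log1.8.
$$
At the start of this stage, $\sigma I\preceq P_k\preceq13\mathcal A(H)$, so $d_k\le\log\max\{13,\|H\|/\sigma\}$. Hence $d_k\le\log2$ from the stated index onward. The last assertion follows from Lemma 2.3. ∎

## 4 Failure above the Threshold

We now show that the factor $\ell$ is necessary. Each example begins at the ideal matrix $P=|H|$, where $H\in\mathcal H$. This loses nothing. Exact fits reduce $d(M_k,S_k)$ by $\delta_M$ per step until $\omega_k=1$, so they bring any run to $|H|$ in finitely many steps. A failure reached from $|H|$ can therefore be repeated infinitely often in one admissible run.

### 4.1 Reduction to triangular factors

For strongly graded matrices, the absolute value can be read from a triangular factorization. A *triangular run with error $t$* consists of a diagonal sign matrix $J$ and unit lower triangular matrices $F_0,\ldots,F_{k-1}$ such that
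$$
\|F_jJF_j^\top-J\|_{Q_j}\le t\qquad(0\le j<k),
$$
where
$$
Q_0=I,\qquad Q_{j+1}=Q_j\#_{\omega'_j}F_jF_j^\top,\qquad
\omega'_j=\min\{1,\delta_M/d(Q_j,F_jF_j^\top)\}.
$$

**Lemma 4.1 (Realization of triangular runs).** *Consider a triangular run of order $n$, length $k\ge1$, and error $t$. Suppose that $\|F_j\|\le L$ for all $j$ and*
$$
9n\bigl(k+\log(nL)\bigr)\le N. \tag{4.1}
$$
*There is a positive diagonal $D$ such that $H=DJD$ belongs to $\mathcal H$ and the fits $H_j=DF_jJF_j^\top D$ satisfy $\mathcal A(H_j)=|H_j|$. Started at $P_0=|H|$, these fits are admissible for $\theta=2t$, and*
$$
d(P_j,DQ_jD)\le\log2,\qquad
\kappa_{M_j}(H)\ge\beta_{P_j}(H)\ge\tfrac12\beta_{Q_j}(J)\qquad(0\le j\le k).
$$

*Proof.* Let $\varepsilon=2^{-k-5}/(nL)$ and $D=\rho\operatorname{diag}(\varepsilon,\ldots,\varepsilon^n)$. The matrix $Z=DF_jD^{-1}$ satisfies $\|Z-I\|\le2^{-k-5}$. Hence $W=Z^\top Z$ satisfies $d(W,I)\le\eta:=2^{-k-3}$.

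Since $H_j=ZHZ^\top$, its singular values lie in $[\rho^2\varepsilon^{2n}/2,\,2\rho^2\varepsilon^2]$, as do those of $H$. By (4.1), $\kappa_{\max}\ge\varepsilon^{-2n}$ and $\nu\ge n$. For large $\rho$, neither the floor nor the cap is active, and $H\in\mathcal H$.

Using $|A|=I\#_{1/2}A^2$ and $I=ZW^{-1}Z^\top$, we obtain
$$
|H_j|=Z\bigl(W^{-1}\#_{1/2}HWH\bigr)Z^\top.
$$
By (2.1), this matrix is within distance $\eta$ of $Z|H|Z^\top=DF_jF_j^\top D$.

All $|H_j|$ and all $P_j$ have determinant $|\det H|$, so $d(M_j,S_j)=d(P_j,|H_j|)$. The function $\omega(r)=\min\{1,\delta_M/r\}$ satisfies $r|\omega(r)-\omega(r')|\le|r-r'|$. Put $e_j=d(P_j,DQ_jD)$. Changing the weight of the mean and changing its endpoints each contribute at most $e_j+\eta$ to $e_{j+1}$. Thus
$$
e_{j+1}\le2(e_j+\eta),\qquad e_j\le(2^{j+1}-2)\eta<\log2.
$$
This proves admissibility and the bound on $\beta$. Finally, equality of the determinants gives $\|H\|_{P_j}\ge1$, so $\kappa_{M_j}(H)\ge\beta_{P_j}(H)$. ∎

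### 4.2 Amplification without damping

An error that enlarges the metric on a plane permits a larger error on that plane at the next step. If the quadratic form vanishes on the plane, the effect can be computed exactly and iterated.

**Theorem 4.2 (Breakdown of the undamped loop).** *Let $\delta_M=\infty$ and $C/\ell\le\theta\le1/2$, with $C$ sufficiently large. There are $H\in\mathcal H$ and an admissible run such that, for infinitely many $k$,*
$$
\kappa_{M_k}(H)\ge\exp(N^{1/3})
$$
*and $H_k$ does not have the inertia of $H$.*

*Proof.* Put $t=\theta/2$. Say that a triangular run has *height $a$* if its last matrix satisfies
$$
Q\succeq a(uu^\top+vv^\top)
$$
for orthonormal $u,v$ with $u^\top Ju=u^\top Jv=v^\top Jv=0$. The vectors $u,v,Ju,Jv$ are then orthonormal. A run of height $a$ also has every smaller height. The empty run with $J=\operatorname{diag}(1,-1,1,-1)$ has height one.

Let $\Gamma$ be the strictly lower triangular $m\times m$ matrix with entries $1/(\pi(i-j))$ for $i>j$. Hilbert's inequality and a test on the constant vector give
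$$
\|\Gamma-\Gamma^\top\|\le1,\qquad \|\Gamma\|\ge(\log m-1)/\pi.
$$
For $m=2$, both norms equal $1/\pi$.

*One amplification step.* Given a run of height $a$, perform it on $m$ identical diagonal blocks, with sign matrix $J'=I_m\otimes J$. Put $W=uv^\top-vu^\top$ and append the unit lower triangular factor
$$
F=I+ta\,\Gamma\otimes WJ.
$$
Since $WJW=0$, all quadratic terms vanish:
$$
FJ'F^\top=J'+ta(\Gamma-\Gamma^\top)\otimes W,\qquad
F^\top J'F=J'+ta(\Gamma-\Gamma^\top)\otimes JWJ. \tag{4.2}
$$
The first identity gives
$$
\pm(FJ'F^\top-J')\preceq ta\,I_m\otimes(uu^\top+vv^\top)\preceq t\,I_m\otimes Q.
$$
Thus the extended run still has error $t$, and its last matrix is $FF^\top$.

Choose a unit vector $\xi$ with $\|\Gamma\xi\|=\|\Gamma\|$, and set
$$
\begin{aligned}
u'&=F(\xi\otimes Jv)=\xi\otimes Jv+ta\,\Gamma\xi\otimes u,\\
v'&=F(\xi\otimes Ju)=\xi\otimes Ju-ta\,\Gamma\xi\otimes v.
\end{aligned}
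$$
These are the images of orthonormal vectors, so $FF^\top\succeq u'u'^\top+v'v'^\top$. They are orthogonal and have the same squared length
$$
a'=1+t^2a^2\|\Gamma\|^2. \tag{4.3}
$$
By the second identity in (4.2) and $\xi^\top(\Gamma-\Gamma^\top)\xi=0$, the form $J'$ vanishes on their span. The extended run therefore has height $a'$.

*First stage.* To pass from height $4^j$ to height $4^{j+1}$, it suffices by (4.3) to take
$$
m=\lceil\exp(1+2^{1-j}\pi/t)\rceil.
$$
After $O(\log(1/t))$ steps we have height $a=e\pi^2/t^2$. The terms $2^{1-j}\pi/t$ form a geometric series, so the order of the matrices is at most $e^{C'/t}$ for an absolute $C'$.

*Second stage.* Now take $m=2$. By (4.3), each step doubles the order and allows $b=(t/\pi)^2a$ to be squared. Perform $r$ such steps, where $N^{1/3}\le2^r<2N^{1/3}$, to reach $b=\exp(2^r)$. After one further step, (4.2) gives
$$
\beta_{FF^\top}(J')\ge ta/\pi-1=\pi b/t-1\ge2b/t.
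$$

For large $C$, the hypothesis forces $N$ to be large and the final order to satisfy
$$
n\le4N^{1/3}e^{C'/t}\le N^{1/2}.
$$
The length is at most $\log_2n$, and all factors satisfy $\log\|F_j\|=O(N^{1/3})$. Hence (4.1) holds. Lemma 4.1 produces a run with $\kappa_{M_k}(H)\ge\beta_{P_k}(H)\ge b/t$. Since $\theta b/t>1$, Lemma 2.3 supplies a fit with the wrong inertia. ∎

### 4.3 Distant equilibria

The preceding construction takes long steps. To treat damping, we construct a fit that remains admissible along the entire geodesic to its own absolute value.

Let $e_\pm=(1,\pm1)^\top/\sqrt2$. For unit lower triangular $U,V$ of equal order, put
$$
J=I\otimes\operatorname{diag}(1,-1),\qquad
F(U,V)=U\otimes e_+e_+^\top+V\otimes e_-e_-^\top.
$$
Then $F=F(U,V)$ is unit lower triangular. In the orthonormal basis determined by $e_\pm$, we have $F=U\oplus V$, and $J$ exchanges the two summands. For $Q=X\oplus Y$ in this basis,
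$$
\|FJF^\top-J\|_Q=\|X^{-1/2}(UV^\top-I)Y^{-1/2}\|,\qquad
\beta_Q(J)=\|X^{1/2}Y^{1/2}\|. \tag{4.4}
$$

**Lemma 4.3 (Fractional summation matrices).** *Let $0<t\le1/50$, and let $A$ be the $m\times m$ lower triangular Toeplitz matrix generated by $(1-z)^{-t}$. Put*
$$
E=AA^{-\top}-I,\qquad X=AA^\top,\qquad Y=A^{-1}A^{-\top}.
$$
*Then $m^t/2\le\|A\|\le2m^t$ and $\|A^{-1}\|\le2$. For $0\le s\le1$,*
$$
\|X^{-s/2}EY^{-s/2}\|\le13t,\qquad d(X^s,Y^{-s})\le\log2. \tag{4.5}
$$

*Proof.* Let $a_p,b_p$ be the Taylor coefficients of $(1-z)^{-t}$ and $(1-z)^t$, extended by zero to $p<0$. For $p\ge1$,
$$
0<a_p=\frac tp\prod_{i=1}^{p-1}\Bigl(1+\frac ti\Bigr)\le2tp^{t-1},\qquad
0<-b_p=\frac tp\prod_{i=1}^{p-1}\Bigl(1-\frac ti\Bigr)\le tp^{-t-1}.
$$
The $j$th row sum of $A$ is $\prod_{i<j}(1+t/i)\in[j^t,2j^t]$. This gives the upper bound on $\|A\|$, and a test on the constant vector gives the lower bound. The partial sums of the $b_p$ are positive, so $\|A^{-1}\|\le\sum|b_p|\le2$.

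Reversing the order of the coordinates transposes a Toeplitz matrix. Therefore $\|E\|=\|A^{-\top}A-I\|$. Now
$$
(A^{-\top}A)_{ij}=\sum_{l\ge1}b_{l-i}a_{l-j}-\sum_{l>m}b_{l-i}a_{l-j}.
$$
By Parseval's identity, the first sum is a Toeplitz matrix with symbol $e^{-2\mathrm it\arg(1-z)}$ on $|z|=1$. It is therefore within $\pi t$ of $I$.

After reversing both indices, the entries of the second sum are bounded in modulus by
$$
2t^2\sum_{p\ge1}\frac{1}{p+i-1}\,K_{pj},\qquad K_{pj}=p^{-1/4}\max\{p,j\}^{-3/4}.
$$
Here we used $(p+i-1)^{-t}\le p^{-t}$ and $t\le1/4$. The Hilbert matrix has norm $\pi$. Also
$$
\sum_jK_{pj}j^{-1/2}\le6p^{-1/2},\qquad \sum_pK_{pj}p^{-1/2}\le6j^{-1/2},
$$
so Schur's test gives $\|K\|\le6$. Thus $\|E\|\le\pi t+12\pi t^2\le13t$.

This is the first inequality of (4.5) for $s=0$. For $s=1$, its left side equals
$$
\|A^{-1}EA^\top\|=\|I-A^{-1}A^\top\|=\|E\|.
$$
Intermediate values of $s$ follow from (4.4) and (2.2).

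Finally, $X^{-1/2}Y^{-1/2}$ has the singular values of $A^{-1}A^\top=I+E^\top$, which lie in $[0.74,1.26]$. Hence $d(X,Y^{-1})\le\log2$, and (2.1) gives the second inequality. ∎

**Theorem 4.4 (Permanent misalignment).** *Let $N$ exceed an absolute constant. For every $0<\theta\le1/2$ and every $\delta_M$, there are $H\in\mathcal H$ and an admissible run in which $P_k$ is eventually constant and*
$$
d(P_k,|H|)\ge\frac{\theta}{39}\log N-\log8.
$$

*Proof.* Take $t=\theta/26$, $m=\lfloor N^{1/2}\rfloor\ge N^{1/3}$, and $F=F(A,A^{-1})$. Apply Lemma 4.1 to the undamped triangular run consisting of this one factor. We obtain $H$ and a fit $\widetilde H$ with $d(|\widetilde H|,DFF^\top D)\le\log2$. By (4.4) and (4.5),
$$
\|\widetilde H-H\|_{|H|}\le13t,\qquad \|\widetilde H-H\|_{|\widetilde H|}\le26t=\theta.
$$
By (2.2), this fit is admissible along the whole geodesic from $|H|$ to $|\widetilde H|$. If it is supplied repeatedly, the run reaches $|\widetilde H|$ and stays there, for any $\delta_M$. The resulting distance is at least
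$$
2\log\|A\|-\log2\ge2t\log m-\log8. \qquad ∎
$$

### 4.4 Loss of conditioning with damping

At the equilibrium just constructed, the induced Hessian is still well conditioned. Distant targets nevertheless allow conditioning to be destroyed. They make $\omega_k$ small, so earlier errors decay slowly, while each step in a slightly tilted direction adds a new error.

**Theorem 4.5 (Breakdown of the damped loop).** *For $0<\delta_M<\infty$ there is $C=C(\delta_M)$ with the following property. If $K\ge2$, $\theta\le1/2$, and*
$$
\theta^2\ell\ge CK^2\log K,
$$
*then some admissible run with $H\in\mathcal H$ satisfies $\kappa_{M_k}(H)\ge\beta_{P_k}(H)\ge K$ infinitely often.*

*Proof.* Put $t=\theta/(86K)$ and use the matrices of Lemma 4.3. Choose $m$ minimal and then $r$ so that
$$
\frac t6\log\frac{m^{2t}}4\ge\log(8K^2),\qquad
r=\Bigl\lceil1+\frac{4\log(4m^t)}{\delta_M}\Bigr\rceil. \tag{4.6}
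$$
Work on $(\mathbb R^2)^{\otimes r}\otimes\mathbb R^m$. At step $j\le r$, use the factor $F(U_j,V_j)$, where
$$
U_j=\begin{pmatrix}A&0\\tA&I\end{pmatrix},\qquad
V_j=\begin{pmatrix}A^{-1}&0\\0&I\end{pmatrix}.
$$
The blocks refer to the $j$th copy of $\mathbb R^2$, and the matrices act as the identity on the other copies. They are unit lower triangular.

*The metrics.* The matrices $U_jU_j^\top$ commute with one another. Indeed, on an eigenspace of $X$ with eigenvalue $x$, the $j$th of them acts only on the $j$th copy of $\mathbb R^2$, as
$$
T_x=\begin{pmatrix}x&tx\\tx&t^2x+1\end{pmatrix}.
$$
The matrices $V_jV_j^\top$ also commute. Hence the metric after $j$ steps is $\mathbf X\oplus\mathbf Y$, where
$$
\mathbf X=\prod_{i\le j}(U_iU_i^\top)^{w_i},\qquad
\mathbf Y=\prod_{i\le j}(V_iV_i^\top)^{w_i},\qquad
w_i=\omega'_i\prod_{i<l\le j}(1-\omega'_l).
$$

Define $\mathbf X^0$ by replacing each $T_x$ with $D_x=\operatorname{diag}(x,1)$. The matrices $\mathbf X^0$ and $\mathbf Y$ are block diagonal, with corresponding blocks $X^s$ and $Y^s$, where $s\in[0,1]$. Thus (4.5) applies to them block by block.

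Each matrix $D_x^{-w/2}T_x^wD_x^{-w/2}$ has determinant one, so its eigenvalues are $e^{\pm\mu(x,w)}$ with $\mu(x,w)\ge0$. Consequently,
$$
\Theta_j:=d(\mathbf X,\mathbf X^0)
=\log\lambda_{\max}\bigl((\mathbf X^0)^{-1}\mathbf X\bigr)
=\max_x\sum_{i\le j}\mu(x,w_i).
$$
By (4.4) and (4.5), $\beta_{Q_j}(J)^2\ge e^{\Theta_j}/2$. Stop at the first $j$ with $e^{\Theta_j}\ge8K^2$. At that point $\beta_{Q_j}(J)\ge2K$.

*Admissibility.* Before step $j$, the metric acts as the identity on the $j$th copy of $\mathbb R^2$, and $\mathbf X\succeq\mathbf X^0/(8K^2)$. Since
$$
U_jV_j^\top-I=\begin{pmatrix}E&0\\t(I+E)&0\end{pmatrix},
$$
equations (4.4) and (4.5) bound the error by
$$
\sqrt8K\bigl(13t+t(\sqrt2+13t)\bigr)\le43Kt=\theta/2.
$$

*Termination.* Take $x=\|X\|\ge m^{2t}/4>1$. The eigenvalues of $T_x$ satisfy $x\le\lambda_1\le3x$ and $0<\lambda_2\le1$. Hence
$$
(T_x^w)_{12}=tx\,\frac{\lambda_1^w-\lambda_2^w}{\lambda_1-\lambda_2}\ge\frac t3(x^w-1).
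$$
The off-diagonal entry of a symmetric $2\times2$ matrix is at most half its eigenvalue gap. Therefore
$$
\sinh\mu(x,w)\ge\frac{2t}3\sinh\frac{w\log x}2\ge\sinh\frac{tw\log x}3,
$$
and so $\Theta_j\ge\frac t3(\log x)\sum_{i\le j}w_i$.

All factors and their inverses have norm at most $4m^t$. All targets, and hence all metrics, are thus within distance $2\log(4m^t)$ of $I$. It follows that $\omega'_i\ge1/r$. After $r$ steps we would have $\sum_iw_i\ge1/2$, so (4.6) shows that the run stops by then.

The order $n=2^{r+1}m$ satisfies $\log n\le C'(\delta_M)\theta^{-2}K^2\log K$. For large $C$, we have $n\le N^{1/2}$ and (4.1) holds. Lemma 4.1 completes the proof. ∎

Taking $K=2/\theta$ and using Lemma 2.3 shows that no fixed $\theta>0$ protects the inertia for all $N$, whatever the damping.

**Corollary 4.6 (The thresholds).** *For every $\delta_M\in(0,\infty]$,*
$$
c/\ell\le\theta_{\rm al}\le C/\ell.
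$$
*The same bounds hold for $\theta_{\rm cond}$ when $\delta_M=\infty$. For finite $\delta_M$,*
$$
c/\ell\le\theta_{\rm cond}\le C(\delta_M)/\sqrt\ell.
$$

*Proof.* The lower bounds are Theorem 3.3. The upper bounds follow from Theorem 4.4, Theorem 4.2, and Theorem 4.5 with $K=5$, respectively. For bounded $N$ they hold because both thresholds are at most $1/2$. ∎

## 5 Metrics from Induced Curvature

The examples exploit a mismatch of coordinates. Errors are measured in the induced variables, while the absolute value is taken in the original ones. We now remove this mismatch.

### 5.1 A threshold independent of inertia

Let $B_{y,k}=M_k^{-1/2}H_kM_k^{-1/2}$ be the model Hessian in induced variables. Replace the target $\mathcal A(H_k)$ in Algorithm 1 by
$$
\widehat P_k+\sigma I,\qquad \widehat P_k=M_k^{1/2}|B_{y,k}|M_k^{1/2}. \tag{5.1}
$$
If $H_k\succ0$, then $\widehat P_k=H_k$. Apart from the safeguards, the change therefore affects only indefinite fits.

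**Theorem 5.1 (Stability of the induced rule).** *Let $H$ be any nonsingular symmetric matrix. Consider an admissible run with target (5.1) and any weights $\omega_k\in(0,1]$ whose sum diverges.*

*(i) If $\sigma=0$, the fits are nonsingular, and $\theta<1/2$, then*
$$
\limsup_k\kappa_{M_k}(H)\le\frac1{1-2\theta}.
$$

*(ii) If $0<\sigma\le\lambda_{\min}(|H|)$ and $\theta\le1/10$, then $\limsup_k\kappa_{M_k}(H)\le20/3$. Moreover, with $\bar\beta=\max\{4,\beta_{P_0}(H)\}$,*
$$
\sigma I\preceq P_k\preceq\bar\beta^2\|H\|^2\sigma^{-1}I\qquad\text{for all }k. \tag{5.2}
$$

*In both cases, all sufficiently late fits have the inertia of $H$.*

*Proof.* Put
$$
G=P_k^{-1/2}HP_k^{-1/2},\qquad B=P_k^{-1/2}H_kP_k^{-1/2}=G+E,\qquad \beta_k=\|G^{-1}\|.
$$
Then $\|E\|\le\theta$ and $\widehat P_k=P_k^{1/2}|B|P_k^{1/2}$. The norm of a symmetric matrix is its spectral radius, which is invariant under cyclic permutation of factors. Hence
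$$
\bigl\||B|^{1/2}G^{-1}|B|^{1/2}\bigr\|\le\bigl\||B|G^{-1}\bigr\|=\|BG^{-1}\|\le1+\theta\beta_k. \tag{5.3}
$$
If $\theta\beta_k<1$, the same argument gives
$$
\|H\|_{\widehat P_k+\sigma I}\le\|H\|_{\widehat P_k}\le\|B^{-1}G\|\le(1-\theta\beta_k)^{-1}. \tag{5.4}
$$

In case (i), Lemma 2.1 and (5.3) give
$$
\beta_{k+1}\le(1-\omega_k)\beta_k+\omega_k(1+\theta\beta_k).
$$
Thus $\limsup\beta_k\le1/(1-\theta)$, and eventually $\theta\beta_k<1$. By (5.4) and (2.2),
$$
\limsup\|H\|_{P_k}\le(1-\theta)/(1-2\theta).
$$
Multiplying the two bounds proves (i).

In case (ii), $P_k\succeq\sigma I$ by induction. The target equals $FF^\top$ with $F=[\,P_k^{1/2}|B|^{1/2},\ \sqrt\sigma I\,]$. The diagonal blocks of $F^\top H^{-1}F$ have norms at most $1+\theta\beta_k$ and $1$. Its off-diagonal block is $|B|^{1/2}G^{-1}\sqrt\sigma P_k^{-1/2}$, whose squared norm is at most
$$
\bigl\|G^{-1}|B|G^{-1}\bigr\|\le\beta_k(1+\theta\beta_k).
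$$
Using $\sqrt{ab}\le\frac3{10}a+\frac56b$, we obtain
$$
\beta_{\widehat P_k+\sigma I}(H)\le1+\theta\beta_k+\sqrt{\beta_k(1+\theta\beta_k)}\le2+\beta_k/2.
$$
Lemma 2.1 now gives $\beta_k\le\bar\beta$ and $\limsup\beta_k\le4$. By (5.4), $\limsup\|H\|_{P_k}\le5/3$. Finally, $G^2\succeq\bar\beta^{-2}I$ implies
$$
P_k\preceq\bar\beta^2HP_k^{-1}H\preceq\bar\beta^2H^2/\sigma,
$$
which proves (5.2). The inertia statement follows from Lemma 2.3. ∎

The constant $1/2$ in (i) cannot be increased, because the rule contains the scalar recursion (1.1). In case (ii), (5.2) gives the uniform metric bounds required in [1, Assumption 2.5]. Its proof does not use divergence of $\sum\omega_k$ and applies also to the targets. The weights of Algorithm 1 are therefore bounded below in that case, and the divergence hypothesis holds automatically.

### 5.2 Cost and limitations

The induced rule diagonalizes $B_{y,k}$ in place of $H_k$, so its arithmetic cost remains $O(n^3)$ per update. It keeps the induced Hessian well conditioned but need not stay near $|H|$, since an indefinite Hessian has many metrics that scale it equally well.

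All results concern a fixed true Hessian and worst-case errors. They are statements about metric selection and do not give an evaluation bound for the full trust-region method. The counterexamples need very large dimensions and condition numbers. For the cap $10^6$ used in [1], we have $\ell<3$, and Theorem 3.3 gives an absolute tolerance whose constant we have not optimized.

## 6 Conclusion

The MATRO metric recursion can resolve curvature far below the error of its first model, and it can do so for indefinite Hessians. The relative error under which it reaches the ideal metric has exact order
$$
1/\log\bigl(2+\min\{\nu,\log\kappa_{\max}\}\bigr).
$$
Above this order, the undamped loop can amplify its own errors until the fitted inertia is wrong. Damping does not restore a uniform tolerance, whereas taking the absolute value in induced coordinates restores the scalar threshold $1/2$.

One order remains undetermined. For fixed finite damping, the conditioning threshold lies between $1/\ell$ and $1/\sqrt\ell$, up to constants. Closing this gap would show whether geodesic damping improves the tolerance by more than a constant factor.
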